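# Sequence Length Bounds for Tree Construction by Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

We determine, up to a polynomial factor and for almost every tree, how many sites the SVD algorithm of [Eriksson, 2005] needs. We also show how much can be gained by changing its search or its score. Throughout, the entries and singular values of the transition matrices are bounded away from zero.

Let $P$ be the distribution of site patterns on $n$ taxa. Then $\|P\|^2$ is the probability that two sites show the same pattern, and it is exponentially small in $n$. The algorithm finds the tree with high probability from $\mathrm{poly}(n)\,\|P\|^{-2}$ sites. If the number of sites tends to infinity but is $o(\|P\|^{-2})$, then on almost every tree, whatever the parameters, it misses a constant fraction of the splits with high probability.

In the worst case, a better search does not help. We construct models on $2n-5$ different trees for which the scores of *all* partitions agree to any given inverse polynomial precision. This holds from a polynomial number of sites up to $\|P\|^{-2}/\mathrm{poly}(n)$ sites.

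A better score gains a square root, and in the worst case no more. An unbiased estimate of the sum of squared minors makes the algorithm work with $\mathrm{poly}(n)\,\|P\|^{-1}$ sites. With any score that ignores the order of the rows and columns of a flattening, the algorithm needs order $\|P\|^{-1}$ sites on certain Jukes–Cantor models.

Section 1 describes the model and earlier work. Sections 2 and 3 give the upper and lower bounds for the original algorithm. Sections 4 and 5 treat other searches and other scores.

## 1 The model and earlier work

Let $T$ be an unrooted binary tree with leaf set $[n]$, where $n\ge 6$. Let $(X_v)$ be a Markov model on $T$ with alphabet $\{0,\dots,m-1\}$, where $m\ge2$. For adjacent nodes $u,v$, write $M_{uv}(i,j)=\mathrm{Prob}(X_v=j\mid X_u=i)$. A *split* is the partition of the leaves defined by an edge, and a *clade* is either side of a split.

**Definition 1** The model is *$\delta$-regular* if all entries and all singular values of every $M_{uv}$ are at least $\delta>0$.

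All tree models below are $\delta$-regular, which forces $\delta\le 1/m$. The letter $C$ denotes constants that depend only on $m$ and $\delta$, unless stated otherwise. We write $\|\cdot\|$ for the Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

Let $P$ be the joint distribution at the leaves, let $P_A$ be its marginal on $A\subseteq[n]$, and put $\rho=1-\delta$. If $B$ is the complement of $A$, then

$$\|P_A\|^2\le\max_x P_A(x)\le\rho^{|A|},\qquad \|P\|^2\le\|P_B\|^2\le m^{|A|}\|P\|^2. \tag{1}$$

The bound on $P_A(x)$ holds because the leaves are independent given the internal states. The last inequality is Cauchy–Schwarz.

The data are $L$ independent sites drawn from $P$. The quantity that governs the SVD algorithm is

$$\eta=L\|P\|^2 .$$

**Example 2** Take the Jukes–Cantor DNA model with all branch lengths $0.1$. Each row of the transition matrix has sum of squares less than $0.825$. Conditioning on the internal states of two sites gives $\|P\|^2\le 0.825^n$. On 120 taxa, $\eta$ is therefore less than 1 even for $10^{10}$ sites. By contrast, polynomially many sites suffice to reconstruct a $\delta$-regular tree from log-determinant distances [Erdős et al., 1999].

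Eriksson proved that his algorithm is statistically consistent, but gave no bound on $L$. It was later found to prefer small clades. In [Allman et al., 2017] this is explained by a dimension count, and a correction for split size is reported to be inadequate. Further simulations of this bias and of long branch attraction appear in [Stevenson et al., 2022]. Proposed remedies include normalizing rows and columns [Fernández-Sánchez and Casanellas, 2016] and passing to the much smaller subflattenings [Sumner, 2017]. We know of no earlier theorem on how the sequence length required by the algorithm grows with $n$.

Several ideas used here come from sparse random matrices. Vertices of high degree determine the top eigenvalue of a sparse random graph [Krivelevich and Sudakov, 2003]. Counting cycles avoids this effect [Mossel et al., 2015] and gives unbiased estimates of spectral moments [Kong and Valiant, 2017]. The closest statistical work is [Huang et al., 2016]. It shows that $\Theta(M)$ samples are necessary and sufficient to recover certain $M\times M$ probability matrices of low rank, and it discusses why a plain SVD does worse. Our bounds concern tree models and the tree that is output, and they depend on $\|P\|$ instead of the dimensions of the matrix.

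## 2 Flattenings and an upper bound

For a partition $\{A,B\}$ of $[n]$, the flattening $\mathrm{Flat}_{A,B}(P)$ is $P$ written as a matrix, with rows indexed by patterns on $A$ and columns by patterns on $B$. Its rank is at most $m$ if $A$ is a clade, and at most $m^2$ if $A$ is a union of two disjoint clades. Both facts follow by conditioning on the nodes at which the clades are attached. We do not use Eriksson's general rank formula, which has since been corrected [Casanellas and Fernández-Sánchez, 2011, Snyman et al., 2021].

Let $N$ be the array of pattern counts, let $N_A$ be its marginal on $A$, and put $F_A=\mathrm{Flat}_{A,B}(N)$.

**Definition 3** The *score* of $\{A,B\}$ is
$$S(A)=\frac{1}{\|N\|^2}\sum_{i>m}\sigma_i(F_A)^2 .$$

The sum is the squared distance from $F_A$ to the matrices of rank at most $m$. The normalization follows [Allman et al., 2017]. It does not depend on $A$, so it has no effect on the following algorithm.

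**Algorithm 4 (Eriksson)** Start with each leaf in a group of its own. While there are more than three groups, join the two whose union has the least score, breaking ties uniformly at random. Attach the last three groups to a common node and output the resulting tree.

We first make the rank condition quantitative. Put
$$h=1+\log_2 n,\qquad \gamma=\delta^{12h},$$
and note that $1/\gamma\le n^C$.

**Lemma 5** *Let $A$ be a union of two disjoint clades, and suppose that the partition $\{A,B\}$ is not a split. Then $\sigma_{m+1}(\mathrm{Flat}_{A,B}(P))\ge\gamma\|P\|$.*

*Proof* Let $w,w'$ be the nodes at which the two clades are attached to the rest of the tree. They are distinct, since $A$ is not a clade. One branch at $w$ carries the first clade, one leads to $w'$, and the third carries only leaves of $B$. Let $a$ and $b$ be leaves nearest to $w$ in the first and third branches. Define $a',b'$ in the same way at $w'$. A branch whose nearest leaf is at distance $\ell$ has at least $2^{\ell-1}$ leaves, so these four distances are at most $h$.

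Fixing the states of all other leaves selects an $m^2\times m^2$ block $G$ of the flattening, and these blocks partition its entries. As in the familiar four-leaf calculation [Allman and Rhodes, 2006, Snyman et al., 2021],
$$G=(W_a\otimes W_{a'})^T\,\mathrm{diag}\big(D(i,j)\big)\,(W_b\otimes W_{b'}).$$
Here $W_a$ is the product of the transition matrices along the path from $w$ to $a$, with a diagonal matrix inserted at each intermediate node. That diagonal matrix lists the conditional probabilities of the fixed states on the subtree leaving the path. The matrices $W_b,W_{a'},W_{b'}$ are defined likewise. The matrix $D$ is the corresponding product from $w$ to $w'$, with row $i$ multiplied by $\mathrm{Prob}(X_w=i)$.

A transition matrix has operator norm at most $\sqrt m\le1/\delta$, so its condition number is at most $\delta^{-2}$. Each inserted diagonal has the form $Mv$, where $M$ is a transition matrix and $v>0$, so its condition number is at most $\delta^{-1}$. Hence each $W$ has condition number at most $\delta^{1-3h}$.

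Any two entries of $D$ are within a factor $\delta^{-3}$ of each other. This is because $i$ and $j$ enter only through $\mathrm{Prob}(X_w=i)$ and the first and last transition matrices. So $G$ has condition number at most $\delta^{1-12h}$, and each of its singular values is at least $\delta^{12h-1}\|G\|/m\ge\gamma\|G\|$.

Every block of a matrix of rank at most $m$ has rank at most $m$. The squared distance from the flattening to such a matrix is therefore at least
$$\sum_G(m^2-m)\gamma^2\|G\|^2=(m^2-m)\gamma^2\|P\|^2 .$$
The flattening has rank at most $m^2$, so the least such squared distance is at most $(m^2-m)\sigma_{m+1}^2$. ∎

**Theorem 6** *Algorithm 4 outputs $T$ with probability at least $1-16/(\gamma^2\eta)$. This remains true if every score is altered arbitrarily by at most $\gamma^2/10$.*

*Proof* We have $\mathbb E\|N/L-P\|^2\le1/L$, so $\|N/L-P\|\le\gamma\|P\|/4$ with the stated probability. Distance to a set is 1-Lipschitz. On this event, every split therefore has score at most $\gamma^2/9$, and every partition covered by Lemma 5 has score at least $9\gamma^2/25$. The gap exceeds $2\gamma^2/10$.

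If the current groups are clades, then some candidate union is a clade, and Lemma 5 covers those that are not. By induction, every join is correct. ∎

## 3 Lower bounds for the SVD algorithm

Let $R_B$ be the number of ordered pairs of distinct sites that agree on $B$. Then
$$\mathbb E R_B\le L^2\|P_B\|^2,\qquad \mathrm{Var}\,R_B\le4L^3 ,$$
since each pair shares a site with at most $4L$ ordered pairs. Counting pairs of sites also gives

$$\|N\|^2=L+R_{[n]},\qquad F_AF_A^T=\mathrm{diag}(N_A)+E_A, \tag{2}$$

where $E_A$ has nonnegative entries with sum $R_B$.

Let $s$ be the least integer with $\rho^s\le1/(56m^3)$. It is at least 2 and depends only on $m$ and $\delta$.

**Definition 7** A leaf $a$ is *isolated* if the other two branches at its neighbor each contain at least $s$ leaves. The two splits that cut off these branches *flank* $a$.

**Theorem 8** *Suppose that $T$ has $r\ge2$ isolated leaves. With probability at least $1-C(\eta+1/L)$, at least $r/8$ splits of $T$ are missing from the output of Algorithm 4.*

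*Proof* We may assume $\eta\le1$. Call a partition *low* if its score is at most $1-1/m$. If $|A|=2$, then $F_A$ has only $m^2$ rows, so $\{A,B\}$ is low for every alignment. We show that a fixed partition with $|A|,|B|\ge s$ is rarely low.

If it is low, its $m$ largest squared singular values sum to at least $L/m$. By Cauchy–Schwarz,
$$\mathrm{tr}\big((F_AF_A^T)^2\big)\ge L^2/m^3. \tag{3}$$
This trace counts quadruples of sites $(i_1,i_2,i_3,i_4)$ such that the pairs $i_1,i_2$ and $i_3,i_4$ agree on $B$, and the pairs $i_2,i_3$ and $i_4,i_1$ agree on $A$. Let $Z_j$ count those with exactly $j$ distinct sites. Then:

- $Z_1=L$.
- $Z_2\le7(R_A+R_B)$. Four positions can be divided into two classes in seven ways, and the two sites must agree on $A$ or on $B$.
- $\mathbb EZ_3\le6L^3\|P\|^2$. Whichever two positions coincide, the conditions force two distinct sites to agree on all leaves.
- $\mathbb EZ_4\le L^4\sum_i\sigma_i(\mathrm{Flat}_{A,B}(P))^4\le L^4\|P\|^4$.

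By (1) and the choice of $s$, the mean of $7(R_A+R_B)$ is at most $L^2/(4m^3)$. By Chebyshev's inequality, $Z_2\ge L^2/(2m^3)$ has probability at most $C/L$. By Markov's inequality, $Z_1+Z_3+Z_4\ge L^2/(2m^3)$ has probability at most $C(\eta+1/L)$. So (3) has probability at most $C(\eta+1/L)$.

Both sides of a flanking split have at least $s$ leaves. Applying Markov's inequality once more, we find that with the probability stated in the theorem, fewer than $r/4$ isolated leaves have a low flanking split.

Now suppose that neither flanking split of an isolated leaf $a$ is low, and that both occur in the output. Then the branches at the neighbor of $a$ have the same leaf sets in the output as in $T$. If the algorithm ever joins the group $\{a\}$ to another group, it thereby selects a flanking split. At that step $\{a\}$ must be the only singleton group, since two singletons would give a low candidate. If $\{a\}$ is never joined, it is the only singleton among the last three groups. At most one leaf can ever be the only singleton, so there is at most one such $a$.

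Hence at least $r-r/4-1\ge r/4$ isolated leaves have a flanking split missing from the output. A split flanks at most two isolated leaves. ∎

Fix a rooted binary tree shape. In a uniformly random binary tree on $[n]$, the number of pendant subtrees with that shape, divided by $n$, converges in probability to a positive constant [Aldous, 1991]. Apply this to a shape consisting of a leaf joined to a tree with $s$ leaves. For $n>2s$, each occurrence gives an isolated leaf.

**Corollary 9** *There is a constant $c=c(m,\delta)>0$ such that the following holds for a fraction $1-o(1)$ of the binary trees on $[n]$. For every $\delta$-regular model on the tree and every $L$, Algorithm 4 misses at least $cn$ splits with probability at least $1-C(\eta+1/L)$.*

The remaining trees also require exponentially many sites, though our bound for them is weaker.

**Proposition 10** *For every $T$, Algorithm 4 outputs $T$ with probability at most $\frac13+L^2\rho^{n/3}$.*

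*Proof* Choose a split $\{A,B\}$ with $|A|,|B|\ge n/3$. By (1), except with probability $L^2\rho^{n/3}$, no two sites agree on $A$ or on $B$. Then every flattening is a zero–one matrix with $L$ ones. Keeping at most $m$ of the ones gives a matrix of rank at most $m$, so every score is at most $\max(0,1-m/L)$. The matrix $F_A$ has at most one nonzero entry in each row and column, so $S(A)$ attains this bound.

To output $T$, the algorithm must select $\{A,B\}$, and at that step all candidates tie. Consider the first step at which all candidates tie, and suppose that the earlier joins were correct. With $k\ge4$ groups, at most $k/2$ of the $\binom k2$ candidates are correct. The choice is therefore correct with probability at most $1/3$. ∎

## 4 Changing the search

Theorem 8 exploits the comparison of partitions of different sizes. One might hope to avoid the problem by correcting for size, by computing more SVDs, or by using the scores of partitions that are nearly splits, as Eriksson suggested. We give an example on which none of these helps, as long as the scores are used to inverse polynomial precision.

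### 4.1 What the scores measure

Let $\tau(A)$ be the sum of the $m$ largest entries of $P_A$. Put $\beta=\log(1/\rho)/(2\log m)$, so that $0<\beta\le1/2$. The next theorem shows that, well below the threshold, the score measures the probability of the $m$ most common patterns on the smaller side.

**Theorem 11** *With probability at least $1-\exp(-n)$, every $A$ with $1\le|A|\le n/2$ satisfies*
$$\big|S(A)-(1-\tau(A))\big|\le Cn^3\big(\eta^\beta+L^{-1/2}\big).$$

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $Y_i$ be independent $d_1\times d_2$ random matrices with mean zero and operator norm at most $b$. Suppose that $\sum\mathbb EY_iY_i^T$ and $\sum\mathbb EY_i^TY_i$ have operator norm at most $v$. Then
$$\mathrm{Prob}\Big(\sigma_1\big(\textstyle\sum Y_i\big)\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

*Proof of Theorem 11* We may assume $\eta\le1$. Let $t$ be a large constant multiple of $n$. We claim that, with the stated probability, the following hold for all subsets $B$, all patterns $y$ on $B$, and all $A$ as in the theorem.

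1. $N_B(y)\le8LP_B(y)+t$.
2. At most $4L^2\|P_B\|^2+t$ patterns on $B$ occur more than once.
3. $|N_B(y)/L-P_B(y)|\le\sqrt{t/L}$.
4. $\sigma_1(F_A-\mathbb EF_A)\le2\sqrt{tL\rho^{|A|}}+3t$.

The count in item 1 reaches an integer $u$ with probability at most $\mu^u/u!$, where $\mu=LP_B(y)$. The same holds for the count in item 2 with $\mu=L^2\|P_B\|^2/2$, by a union bound over $u$ patterns and $u$ disjoint pairs of sites. For $u\ge8\mu+t$ we have $\mu^u/u!\le\exp(-t)$. Item 3 fails with probability at most $2\exp(-2t)$, by Hoeffding's inequality.

For item 4, let $Y_i$ be the centered contribution of site $i$ to $F_A$. We can take $b=2$. The two second moments of $Y_i$ are dominated by the diagonal matrices of the row and column marginals, so (1) allows $v=L\rho^{|A|}$. The failure probability is at most $2m^n\exp(-t)$. There are at most $(m+1)^n$ instances of each item, so a union bound proves the claim.

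Now let $B$ be the complement of $A$. Summing $N_B(y)^2$ over the repeated patterns, and using items 1 and 2 and then (1), gives
$$\frac{R_B}{L}\le\frac{128L^2\|P_B\|^2+2t^2(4L^2\|P_B\|^2+t)}{L}\le Cn^3\Big(m^{|A|}\eta+\frac1L\Big). \tag{4}$$
This also holds for $A=\emptyset$.

Put $U=\sum_{i\le m}\sigma_i(F_A)^2$. By (2), the number $1-S(A)=U/\|N\|^2$ differs from $U/L$ by at most $R_{[n]}/L$. It remains to compare $U/L$ with $\tau(A)$.

Suppose first that $m^{|A|}\le\eta^{-1/2}$. By (2) and Weyl's inequality, $U$ is within $mR_B$ of the sum of the $m$ largest entries of $N_A$. Item 3 and (4) give
$$|U/L-\tau(A)|\le Cn^3(\eta^{1/2}+L^{-1/2}).$$

Otherwise $\rho^{|A|}\le\eta^\beta$, and both quantities are small. We have $\tau(A)\le m\eta^\beta$ by (1). Since $\sigma_1(\mathbb EF_A)\le L\|P\|$, item 4 gives
$$U/L\le m\,\sigma_1(F_A)^2/L\le3m\big(\eta+4t\eta^\beta+9t^2/L\big).$$
∎

### 4.2 A taxon that the scores cannot place

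We now look for different trees with the same function $\tau$. Given a positive distribution $\pi$, the *equal input model* (F81 when $m=4$) has stationary distribution $\pi$ and transition matrices
$$M_e(i,j)=\theta_e\mathbf 1[i=j]+(1-\theta_e)\pi_j .$$
For uniform $\pi$ it is the Jukes–Cantor model.

**Example 12** Fix $\kappa>1$ and a positive $\pi$ with $\pi_0\ge\kappa\pi_j$ for all $j\ne0$. Take any binary tree $T_0$ on $[n-1]$ and any parameters $\theta_e$ in a fixed compact subinterval of $(0,1)$. Let $P^0$ be the resulting equal input distribution.

For each of the $2n-5$ edges $e$ of $T_0$, form a tree $T_e$ as follows. Subdivide $e$ into two edges with parameter $\sqrt{\theta_e}$. Attach leaf $n$ to the new node by the Jukes–Cantor matrix with diagonal entries $\kappa/(\kappa+m-1)$ and off-diagonal entries $1/(\kappa+m-1)$. Call the resulting distribution $P^e$. For DNA one could take $\kappa=2$ and $\pi=(0.4,0.2,0.2,0.2)$.

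These models are $\delta$-regular for some $\delta$ independent of $n$. Each $P^e$ has marginal $P^0$ on $[n-1]$, so $\|P^0\|^2/m\le\|P^e\|^2\le\|P^0\|^2$.

**Proposition 13** *All the distributions $P^e$ have the same function $\tau$.*

*Proof* The value $\tau(A)$ clearly does not depend on $e$ if $n\notin A$ or $A=\{n\}$. Let $A=A'\cup\{n\}$, where $A'$ is a nonempty subset of $[n-1]$.

We can sample $P^0$ by retaining each edge independently with probability equal to its parameter, and giving each component an independent state from $\pi$. Suppose that $q$ components meet $A'$. Then the pattern $\mathbf 0$ on $A'$ has conditional probability $\pi_0^q$, and any other pattern has conditional probability at most $\pi_0^q/\kappa$. Thus $P^0_{A'}(x)\le P^0_{A'}(\mathbf 0)/\kappa$ for $x\ne\mathbf 0$.

For such $x$ and any states $j,j'$, it follows that
$$P^e_A(x,j)\le\frac{\kappa P^0_{A'}(x)}{\kappa+m-1}\le\frac{P^0_{A'}(\mathbf 0)}{\kappa+m-1}\le P^e_A(\mathbf 0,j').$$
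So the $m$ patterns $(\mathbf 0,j')$ are the most probable ones, and $\tau(A)=P^0_{A'}(\mathbf 0)$. ∎

**Theorem 14** *In Example 12, put $\varepsilon=Cn^3\big((L\|P^0\|^2)^\beta+L^{-1/2}\big)$. There is a single table $S^*$, indexed by the partitions of $[n]$, such that under every $P^e$*
$$\mathrm{Prob}\Big(\max_A|S(A)-S^*(A)|\le\varepsilon\Big)\ge1-\exp(-n).$$
*Consequently, there is a rule that alters each score by at most $\varepsilon$ and has the following property. If $e$ is uniformly random, any procedure that sees the alignment only through the altered scores outputs $T_e$ with probability at most $1/(2n-5)+\exp(-n)$.*

*Proof* Define $S^*$ as $1-\tau$ of the smaller side, making a fixed choice when the sides have equal size. Theorem 11 and Proposition 13 give the first statement. For the second, report $S^*$ whenever it is within $\varepsilon$ of $S$. The distribution of the output on input $S^*$ does not depend on $e$, and the trees $T_e$ are distinct. ∎

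For each fixed $K$ there is a constant $K'$ such that $\varepsilon\le n^{-K}$ throughout the range
$$n^{K'}\le L\le n^{-K'}\|P^0\|^{-2}.$$
For large enough $K$, Theorem 6 shows that Algorithm 4 tolerates errors of this size once $L\ge n^C\|P^0\|^{-2}$. At this precision, then, the best use of all $2^{n-1}-1$ scores lowers the threshold on these models by at most a polynomial factor.

## 5 Changing the score

**Definition 15** An *invariant score* is a real function of the count flattening that is unchanged by permutations of the rows and permutations of the columns.

Every function of the singular values is an invariant score, even if rows or columns are first normalized by their sums. We now run Algorithm 4 with an invariant score $f(F_A)$ in place of $S(A)$.

### 5.1 Lower bounds

A *triplet* is a clade $\{a,b,c\}$, labeled so that $a,b$ form a cherry. By the result of Aldous quoted above, almost every tree has a linear number of triplets.

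**Lemma 16** *If the algorithm outputs $T$, then for all but at most one triplet it joins $a$ to $b$ while $c$ is still a singleton.*

*Proof* Root the output at the node where the last three groups meet. Since $n\ge6$, the subtrees of distinct triplets are disjoint, so at most one contains the root. In every other triplet, the algorithm forms $\{a,b\}$ and later joins it to $\{c\}$. ∎

First we show that replacing the Frobenius distance by another continuous measure of rank does not help. The error here arises between partitions of the same size.

**Proposition 17** *Suppose that for $|A|=2$ the score is*
$$\varphi\big(\sigma_1(F_A)^2/\|N\|^2,\dots,\sigma_{m^2}(F_A)^2/\|N\|^2\big).$$
*Here $\varphi\ge0$ is continuous on the probability simplex, does not depend on $n$ or $L$, and vanishes exactly when at most $m$ arguments are nonzero. Then there are $\delta$ and $C$, depending only on $m$ and $\varphi$, such that every tree with at least two triplets carries a $\delta$-regular Jukes–Cantor model on which the algorithm succeeds with probability at most $C(\eta+1/L)$.*

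*Proof* Consider two leaves whose connecting path has parameters with product $\theta$. Let $\Phi(\theta)$ be the value of $\varphi$ at the sorted entries of their joint distribution. Then $\Phi$ is positive on $(0,1)$ and tends to 0 as $\theta\to1$. Iterating $\theta\mapsto\theta^{2/3}$ therefore yields some $\alpha\in(0,1)$ with $\Phi(\alpha^{2/3})<\Phi(\alpha)$.

Give the two cherry edges of each triplet the parameter $\alpha^{1/2}$, and give all other edges $\alpha^{1/12}$. The path products for $a,b$ and for $a,c$ are then $\alpha$ and $\alpha^{2/3}$.

If $|A|=2$, then $\mathbb ER_B/L\le m^2\eta$ and $\mathbb E\|N_A/L-P_A\|^2\le1/L$. By (2) and Weyl's inequality, the arguments of $\varphi$ are within a suitably small fixed distance of the sorted entries of $P_A$, except with probability $C(\eta+1/L)$. Outside an event of probability $C(\eta+1/L)$, the pair $\{a,c\}$ thus scores less than $\{a,b\}$ in each of two chosen triplets. Lemma 16 shows that the algorithm then fails. ∎

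The next bound needs no continuity, and the score may depend on $n$ and $L$.

**Theorem 18** *Let $T$ have $r\ge2$ triplets, and fix $\theta\in(0,1)$. Take the Jukes–Cantor model with parameter $\theta^2$ on the cherry edges of the triplets and $\theta$ on all other edges. With any invariant score, the algorithm outputs $T$ with probability at most*
$$\frac r{r-1}\Big(\frac13+\frac{m^3}{2}L^2\|P\|^2\Big).$$

*Proof* Fix a triplet and consider the scores of its three pairs. Put $w=1/j$ if $\{a,b\}$ is one of exactly $j$ pairs attaining the least of these three scores, and put $w=0$ otherwise.

At most one step joins two of $a,b,c$ while all three are singletons. At such a step, the pair is uniform among those attaining the least of the three scores. So, given the alignment, the probability that $a$ is joined to $b$ while $c$ is a singleton is at most $w$.

By (1), except with probability $m^3L^2\|P\|^2/2$, no two sites agree on the complement of the triplet. In that case each column of the three flattenings has sum at most 1. Each matrix is then determined, up to permutations, by the multiset of its row sums. The three scores are therefore
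$$g(N_{\{a,b\}}),\qquad g(N_{\{a,c\}}),\qquad g(N_{\{b,c\}})$$
for one function $g$ of multisets of counts. Extend $g$ arbitrarily if necessary, and define $w^*$ from these three values on every alignment, in the same way as $w$.

Each of $a,b,c$ is joined to the common neighbor of $a$ and $b$ by a path with product $\theta^2$. Hence $(X_a,X_b,X_c)$ is exchangeable, and $\mathbb Ew^*=1/3$. It follows that $\mathbb Ew\le\frac13+m^3L^2\|P\|^2/2$. Sum over the triplets and apply Lemma 16 and Markov's inequality. ∎

The same barrier appears when a single rank condition is tested, even if both sides of the partition are large. A model is *group-based* if its alphabet is an abelian group, its states are uniformly distributed, and each $M_{uv}(i,j)$ depends only on $j-i$.

**Theorem 19** *Let $P$ come from a group-based model, and let $\{A,B\}$ be a partition in which $A$ is a union of two disjoint clades. There is a distribution $Q$ such that $\mathrm{Flat}_{A,B}(Q)$ has rank at most $m$ and, for every invariant score $f$, the laws of $f(F_A)$ under $P$ and $Q$ are within total variation distance $2m^2L^2\|P\|^2$.*

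*Proof* Write $x+g$ for the pattern obtained by adding $g$ to every entry of $x$. Then $P(x+g,y+g)=P(x,y)$. Define
$$Q(x,y)=\frac1m\sum_gP(x+g,y).$$
Let $i,j$ be the states at the nodes where the two clades are attached. We have $P(x,y)=\sum_{i,j}\mathrm{Prob}(x\mid i,j)\,\mathrm{Prob}(i,j,y)$. The average of $\mathrm{Prob}(x+g\mid i,j)$ over $g$ depends on $(i,j)$ only through $i-j$. So the flattening of $Q$ has rank at most $m$.

Choose a representative of each translation orbit of rows and of columns. Write site $k$ as $(\xi_k+g_k,\ \zeta_k+g_k+u_k)$, where $\xi_k,\zeta_k$ are representatives. The pair $(\xi_k,\zeta_k)$ has the same distribution $\bar P$ under $P$ and $Q$. Under both, the $g_k$ are independent and uniform given all the $\xi_k,\zeta_k,u_k$.

Form the bipartite multigraph with edges $(\xi_k,\zeta_k)$, and suppose that it is a forest. As with voltage graphs [Gross and Tucker, 1987], we can assign group elements $\psi$ to its vertices so that $\psi(\zeta_k)-\psi(\xi_k)=u_k$ for every $k$. Translating each orbit by $-\psi$ permutes the rows and columns. It takes site $k$ to $(\xi_k+g'_k,\ \zeta_k+g'_k)$, where the $g'_k=g_k-\psi(\xi_k)$ are again independent and uniform. Given a forest, $f(F_A)$ therefore has the same law under $P$ and $Q$.

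It remains to bound the probability of a cycle. Put $z=L^2\|\bar P\|^2$. Each entry of $\bar P$ is a sum of $m^2$ entries of $P$, so $z\le m^2L^2\|P\|^2$. The expected number of cycles of length $2j$, including double edges for $j=1$, is at most
$$\frac{L^{2j}}{2j}\,\mathrm{tr}\big((\bar P\bar P^T)^j\big)\le\frac{z^j}{2j}.$$
For $z\le1/2$ these bounds sum to at most $z$. For $z>1/2$ the theorem is trivial. ∎

Consider an invariant test that has level $\alpha$ for all distributions satisfying the rank condition. By Theorem 19, it rejects $P$ with probability at most $\alpha+2m^2L^2\|P\|^2$. We do not claim that $Q$ itself comes from a tree model.

### 5.2 A score that attains the bound

Put $d=2m+2$. For $F=\mathrm{Flat}_{A,B}(P)$, let $\Delta(A)$ be the sum of the squares of the $(m+1)\times(m+1)$ minors of $F$. By the Cauchy–Binet formula, $\Delta(A)$ is the elementary symmetric polynomial of degree $m+1$ in the $\sigma_i(F)^2$. It vanishes on splits, and it is at least $(\gamma\|P\|)^d$ on the partitions covered by Lemma 5.

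Let $H$ be a bipartite multigraph with row vertices and column vertices, none of them isolated. Define
$$\hom(H)=\sum_{x,y}\ \prod_{uv\in E(H)}F(x_u,y_v),$$
where $x$ assigns a row of $F$ to each row vertex and $y$ assigns a column to each column vertex. Call an assignment of sites to the edges of $H$ *consistent* if sites meeting at a row vertex agree on $A$ and sites meeting at a column vertex agree on $B$. An assignment of distinct sites is consistent with probability $\hom(H)$.

For a permutation $\omega$ of $[m+1]$, let $H_\omega$ join each column vertex $i$ to the row vertices $i$ and $\omega(i)$. This graph has $d$ edges, and all its degrees equal 2. Expanding the principal minors of $FF^T$ gives
$$\Delta(A)=\frac1{(m+1)!}\sum_\omega\mathrm{sgn}(\omega)\hom(H_\omega). \tag{5}$$

**Definition 20** For $L\ge d$, obtain $\hat\Delta(A)$ from (5) by replacing each $\hom(H_\omega)$ with the proportion of injective assignments of sites to its edges that are consistent.

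This is an invariant score and an unbiased estimate of $\Delta(A)$. To bound its variance we use a special case of the inequality of [Finner, 1992].

**Lemma 21** *If every vertex of $H$ has degree at least 2, then $\hom(H)\le\|P\|^{|E(H)|}$.*

*Proof* Sum over the variable at one vertex. Apply Cauchy–Schwarz to two of the factors containing it, and bound each further such factor by its Euclidean norm in that variable. This replaces every factor containing the variable by its norm in that variable. Each edge still carries one factor, whose norm over its remaining variables is $\|P\|$. Repeat at every vertex. ∎

**Theorem 22** *For every $\delta$-regular model and $L\ge d$, Algorithm 4 with the score $\hat\Delta$ outputs $T$ with probability at least*
$$1-\frac{64d^2n^2}{\gamma^{2d}\,L\|P\|}.$$

*Proof* We may assume $L\|P\|\ge d^2$. Two independent, uniformly random injective assignments to $H_\omega$ share exactly $j$ sites with probability at most $\binom dj(d/L)^j\le(d^2/L)^j/j!$. Assignments that share no site contribute nothing to the variance.

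If two assignments share $j\ge1$ sites, glue two copies of $H_\omega$ along the corresponding edges. The resulting graph has $2d-j$ edges and minimum degree at least 2. By Lemma 21, both assignments are consistent with probability at most $\|P\|^{2d-j}$. The estimate of $\hom(H_\omega)$ thus has variance at most
$$\|P\|^{2d}\sum_{j\ge1}\frac1{j!}\Big(\frac{d^2}{L\|P\|}\Big)^j\le\frac{2d^2\|P\|^{2d}}{L\|P\|}.$$
The same bound holds for $\hat\Delta(A)$, which is a signed average of these estimates.

By Chebyshev's inequality, $|\hat\Delta(A)-\Delta(A)|\ge\frac12(\gamma\|P\|)^d$ has probability at most $8d^2/(\gamma^{2d}L\|P\|)$. There are at most $8n^2$ unions of two disjoint clades. If none has an error this large, the induction in the proof of Theorem 6 shows that every join is correct. ∎

### 5.3 Limits of the results

Our upper and lower bounds differ by polynomial factors in $n$, which we have not tried to optimize. Theorem 14 does not cover procedures that depend on exact scores, and its conclusion does not extend to every model. Under Jukes–Cantor, for instance, Theorem 11 shows that the scores of pairs estimate normalized Hamming distances below the threshold, and a distance method could use them. Theorem 18 allows any invariant score, but keeps the search of Algorithm 4.

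Methods based on quartet marginals or subflattenings use the fact that rows and columns are labeled by patterns of individual taxa. Our lower bounds do not apply to them.

## References

[Aldous, 1991] D. Aldous. Asymptotic fringe distributions for general families of random trees. *Ann. Appl. Probab.* 1, 228–266.

[Allman et al., 2017] E. S. Allman, L. S. Kubatko and J. A. Rhodes. Split scores: a tool to quantify phylogenetic signal in genome-scale data. *Syst. Biol.* 66, 620–636.

[Allman and Rhodes, 2006] E. S. Allman and J. A. Rhodes. The identifiability of tree topology for phylogenetic models, including covarion and mixture models. *J. Comput. Biol.* 13, 1101–1113.

[Casanellas and Fernández-Sánchez, 2011] M. Casanellas and J. Fernández-Sánchez. Relevant phylogenetic invariants of evolutionary models. *J. Math. Pures Appl.* 96, 207–229.

[Erdős et al., 1999] P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow. A few logs suffice to build (almost) all trees: Part II. *Theoret. Comput. Sci.* 221, 77–118.

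[Eriksson, 2005] N. Eriksson. Tree construction using singular value decomposition. In L. Pachter and B. Sturmfels (eds.), *Algebraic Statistics for Computational Biology*, Cambridge University Press, 347–358.

[Fernández-Sánchez and Casanellas, 2016] J. Fernández-Sánchez and M. Casanellas. Invariant versus classical quartet inference when evolution is heterogeneous across sites and lineages. *Syst. Biol.* 65, 280–291.

[Finner, 1992] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

[Gross and Tucker, 1987] J. L. Gross and T. W. Tucker. *Topological Graph Theory*. Wiley.

[Huang et al., 2016] Q. Huang, S. M. Kakade, W. Kong and G. Valiant. Recovering structured probability matrices. arXiv:1602.06586.

[Kong and Valiant, 2017] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

[Krivelevich and Sudakov, 2003] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12, 61–72.

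[Mossel et al., 2015] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 431–461.

[Snyman et al., 2021] J. Snyman, C. Fox and D. Bryant. Parsimony and the rank of a flattening matrix. arXiv:2111.14961.

[Stevenson et al., 2022] J. Stevenson, B. Holland, M. Charleston and J. Sumner. Evaluation of the relative performance of the subflattenings method for phylogenetic inference. arXiv:2205.02365.

[Sumner, 2017] J. G. Sumner. Dimensional reduction for the general Markov model on phylogenetic trees. *Bull. Math. Biol.* 79; arXiv:1602.07780.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
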